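# Rational Users vs. Closed-Loop Recommender Systems: Enforcing Opinion Drifts Through the Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who knows that recommendations change her opinions is free to decline them. We ask what this freedom is worth when all users exercise it optimally and the platform responds to their clicks. We use the click-dependent Friedkin–Johnsen model of Mollabagher and Naghizadeh, with a constant reward per click, a time-averaged drift cost, a known finite horizon, complete information, and a platform that commits to its policy. For sufficiently drift-averse users, we determine which opinion outcomes the platform can enforce, on every network and for all innate opinions. They are the outcomes attainable with *passive* users in which nobody would gain by quitting and having the rest of the network turned against her. Every Nash equilibrium yields such an outcome. Conversely, each such outcome is approximated by the *unique* subgame-perfect equilibrium under an explicit platform policy, with almost no loss of clicks. For fixed accuracy and click parameters, a horizon of order $\log n$ suffices for $n$ users, and this order is optimal. When users share an innate opinion, we compute the largest enforceable long-run drift. For every user influenced by someone else, it stays bounded away from zero as the value of content tends to zero.

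**Index Terms:** Opinion Dynamics, Recommendation Systems, Reactive Users, Social Network, Dynamic Games.

## 1. Introduction

Recommendation systems affect what people believe, both through the content they show and through the conversations that follow [3]–[5]. Most proposed remedies constrain the platform. Mollabagher and Naghizadeh [1], [2] raised another possibility: users might protect themselves by clicking less when they notice their opinions moving. They show that one such *reactive* user, surrounded by passive users and facing a fixed recommendation, can limit her drift. She benefits from doing so if she cares enough about her innate opinion.

For self-protection to substitute for regulation, it must also work against a platform that anticipates it. Closed-loop platforms, population-level effects, and other user policies are all left open in [1]. We treat them together. The platform may commit to any history-dependent personalized policy, every user may choose any history-dependent clicking policy, and we study the equilibria of the resulting finite-horizon game of complete information. Users earn a constant reward per click and pay for their time-averaged drift.

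Our first main finding characterizes what the platform can enforce (Theorem 1). A user who quits still hears from her neighbors, and the platform chooses what they see. Call the largest drift that can be inflicted on her in this way her *threat drift*. In any equilibrium, her drift is at most her threat drift plus the value of the content. For sufficiently drift-averse users and long horizons, this is the only protection that rationality provides. Any outcome that is feasible with passive users and respects these $n$ inequalities can be approximated in a unique subgame-perfect equilibrium.

The difficulty is that the platform has no money and cannot force a click. Its threats must be carried out by other users, who must voluntarily consume content that harms them. A missed click may also be an accident, and equilibria in which users refuse together must be ruled out. We overcome these obstacles with a policy that keeps an account for each user and holds every account within $O(\log n)$ on every possible history.

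Our second main finding is quantitative (Theorem 2). When users share an innate opinion, one policy brings all of them to their largest possible equilibrium drifts at once, up to an arbitrarily small error. On a large uniform network, this long-run drift is at least a fixed fraction of what passive users would suffer, however little the users value the content. Under a fixed recommendation, in contrast, equilibrium drift vanishes with the value of the content.

In summary, we (i) characterize the outcomes that a closed-loop platform can enforce on rational drift-averse users, (ii) show that the required horizon is of order $\log n$ in the worst case, and (iii) for a common innate opinion, compute the largest drift and show that a population committed to the simple rule of [1] can fare better than a population of optimizers.

## 2. Related Work

| Works | Opinion dynamics | Network | Platform | Users |
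|---|---|---|---|---|
| [3], [4] | Yes | No | Closed-loop | Non-strategic |
| [5]–[7] | Yes | Yes | Closed-loop | Non-strategic |
| [8] | Yes | No | Closed-loop, constrained | Myopic |
| [9], [10] | No | No | Responds to users | Strategic |
| [1] (analysis) | Click-dependent | Yes | Fixed recommendation | One reactive user |
| This work | Click-dependent | Yes | Any committed policy | All rational |

*Table 1: Position relative to earlier work.*

Feedback between recommenders and opinions has been analyzed for isolated users [3], [4] and designed for networks [5]–[7]. Grünter et al. [8] protect user agency by constraining the curator. In these works, users do not plan against the platform. Users do plan in [9], [10], but their opinions do not spread through a network. Our starting point is [1], whose essential feature for us is that declining content stops direct influence while social influence continues.

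The idea that a principal can exploit agents by worsening their outside options comes from contracting with externalities. See Jehiel, Moldovanu and Stacchetti [11], Segal [12], and Genicot and Ray [13]; Bursztyn et al. [14] give related evidence on social media. Those contracts use money. Our platform has only content, which users can decline.

Our construction borrows several ideas. Moving promised payoffs tangentially to a smooth convex set is the method of Fudenberg, Levine and Maskin [15], extended to stochastic games in [16]. A terminal reward phase appears in Benoît and Krishna [17]. Obtaining uniqueness from small incentives applied many times goes back to Abreu and Matsushima [18] and, for backward induction, to Glazer and Perry [19]. The hyperbolic cosine potential is from Spencer [20]. Sugaya and Wolitzky [21] study how population size, noise and patience interact in repeated games, and our lower bound uses a second-moment argument in the spirit of their work and of [22]. The folk theorems among these results produce one equilibrium among many. We use the platform's commitment to obtain a unique one, with an evolving state and a horizon bound that is uniform over networks.

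## 3. Model

### 3.1 Agent's model

There are $n\ge2$ agents, with innate opinions $x_0\in[-1,1]^n$ and a row-stochastic influence matrix $W$. At step $k=0,\dots,K-1$, agent $i$ is shown content $u_{i,k}\in[-1,1]$ and either clicks ($c_{i,k}=1$) or does not ($c_{i,k}=0$).

**Opinion dynamics model:** Let $\alpha\ge\beta>0$ with $\alpha+\beta<1$, and set
$$b:=\frac{\beta}{\alpha+\beta}\le\frac12,\qquad \eta:=1-\alpha-\beta,\qquad F(x):=(1-b)x_0+bWx .$$
The dynamics of [1] can be written as
$$x_{i,k+1}=F_i(x_k)+\eta\,c_{i,k}\big(u_{i,k}-F_i(x_k)\big). \tag{1}$$
Opinions remain in $[-1,1]^n$. We write $d_i(x):=|x_i-x_{i,0}|$ for agent $i$'s drift.

**Agents' utility:** For a weight $\lambda_i\in(0,1)$, agent $i$ maximizes the expectation of
$$U_i=\frac1K\sum_{k=0}^{K-1}\Big(\lambda_i c_{i,k}-(1-\lambda_i)\,d_i(x_{k+1})\Big).$$
The reward per click is constant, as in the utility results of [1]. We depart from [1] by averaging the drift over time, since an optimizing agent could ignore a purely terminal cost until just before step $K$. The two expected utilities have the same long-run limit whenever the expected drift converges.

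Let $\theta_i:=\lambda_i/(1-\lambda_i)$ be the value of a click in units of drift. After rescaling, agent $i$'s *payoff* at step $k$ is $\theta_ic_{i,k}-d_i(x_{k+1})$.

**Drift aversion:** Let $\omega_i:=\sum_{t\ge1}b^t(W^t)_{ii}\le1$, which measures how much of a change in $x_i$ later returns to agent $i$. For a state $x$ and scalar content $u$, put $e=\eta(u-F_i(x))$ and
$$H_i(x,u):=|F_i(x)+e-x_{i,0}|-|F_i(x)-x_{i,0}|-\omega_i|e| .$$
This is the immediate harm of a click, less the most that its echo could later repair.

**Assumption 1.** For all $i$ and all $x\in[-1,1]^n$, we have $\theta_i<\max\{H_i(x,1),H_i(x,-1)\}$.

In words, there is always some content that is not worth a click. This is the regime most favorable to self-protection. The assumption implies $\theta_i<2$, so all one-step payoffs lie in $[-2,2]$.

**Lemma 1.** Let $\chi_i:=\eta(1-\omega_i)$, which is positive unless $\alpha=\beta$ and $w_{ii}=1$. Assumption 1 holds for agent $i$ if $\theta_i<\chi_i^2/2$. When $|x_{i,0}|=1$, it also holds if $\theta_i<2(1-b)\chi_i$.

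### 3.2 Platform's model

All parameters are common knowledge, and the platform commits to a policy before step $0$. At each step, it runs a finite lottery that may depend on the history, and publishes the result, which includes $u_k$. The agents then simultaneously choose clicking probabilities $\gamma_{i,k}\in[0,\gamma_0]$. Clicks are drawn independently and are made public.

A *history* lists all lottery results and clicks so far, and therefore determines the opinions. The cap $\gamma_0\in(0,1]$ is fixed. When $\gamma_0<1$, the platform cannot tell a refusal from an accident. We put $\rho:=\gamma_0\min_i\theta_i$ and $\theta_{\max}:=\max_i\theta_i$.

The *outcome* of the interaction is the time-averaged law $\mu$ of the whole opinion vector:
$$\mu(f):=\frac1K\sum_{k=1}^K\mathbb E f(x_k).$$
Agent $i$'s average drift is $D_i:=\mu(d_i)$. We compare outcomes in the Wasserstein distance $\mathrm{dist}(\mu,\mu'):=\sup_f|\mu(f)-\mu'(f)|$, where $f$ ranges over functions that are 1-Lipschitz for $\|\cdot\|_\infty$. This controls each agent's drift as well as the population's opinion distribution.

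## 4. Agent's and Platform's Policies

### 4.1 Agent's Policies

An agent policy maps histories to $[0,\gamma_0]$. A *passive* agent always chooses $\gamma_0$, and an *abstaining* agent always chooses $0$. Under the *adaptive decreasing* policy of [1], an agent starts at $\gamma_0$ and divides her probability by $\kappa>1$ whenever her drift is at least a tolerance $\delta$.

*Rational* agents play an equilibrium of the game induced by the platform's policy. A profile of policies is a Nash equilibrium if no agent gains by changing her own. It is *subgame-perfect* if this remains true after every history, including histories of probability zero.

### 4.2 Platform's Policies

The *fixed recommendation* policy of [1] always shows the same scalar to everyone. Our *ledger* policy is assembled from five components.

- **Neutral content** for $i$ is $u_i=F_i(x)$. Clicking on it changes no opinion.
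- **Repellent content** for $i$ is a value $u_i\in\{-1,1\}$ with $H_i(x,u_i)>\theta_i$.
- **Threat.** Let $\Psi_{i,t}(x)$ be the largest expected total drift of $i$ that a platform can cause in $t$ steps from state $x$, when $i$ abstains and all others are passive. A threat against $i$ shows her repellent content. It shows the others the maximizing content for the current state and remaining time.
- **Reward.** Let $\Gamma_{i,t}(x)$ be the smallest expected total drift of $i$ over $t$ steps when all agents are passive. A reward for $i$ shows everyone the minimizing content for the current state and remaining time.
- **Replay.** Let $\sigma$ be a platform policy for horizon $K$. An $S$-step replay draws $t$ uniformly from $\{0,\dots,K-S\}$ and simulates $t$ steps of $\sigma$ with passive agents. It then continues $\sigma$ for $S$ real steps, feeding it the real clicks.

Agent $i$'s **threat drift** is
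$$\pi_i:=\Psi_{i,K}(x_0)/K .$$
We also write $B_{i,t}(x):=\sum_{r=1}^td_i(F^r(x))$ for her total drift when the platform has no effect.

Given a target policy $\sigma$ whose outcome with passive agents is $\mu$, and an accuracy $\varepsilon\le1/7$, set
$$R=\lceil14/\rho\rceil,\quad T=\lceil R/\varepsilon\rceil,\quad S=T-R,\quad M=4T+1,$$
$$A=(M+4)T,\quad J=5A^2,\quad s=4J^2,\quad L_0=\Big\lceil\tfrac2\rho\big(s\log\tfrac{8n}{\varepsilon}+2\big)\Big\rceil .$$
Let $N=\lfloor(K-L_0)/T\rfloor$ and $L=K-NT$. Define the promised payoff per block and the potential by
$$v_j:=S\big(\gamma_0\theta_j-\mu(d_j)\big)+\tfrac12R\gamma_0\theta_j-B_{j,R}(x_0),\qquad \Phi(z):=\sum_j\cosh(z_j/s).$$

An agent is *asked to abstain* at steps where the policy calls for repellent content for her, and is *asked to click* otherwise. She *obeys* by choosing probability $0$ or $\gamma_0$, respectively. Her *score* $\xi_j$ in a block adds $c_{j,k}-\gamma_0$ for each step at which she is asked to click, and $-c_{j,k}$ for each other step. We use the convention $\operatorname{sgn}(0)=1$.

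---

**Algorithm 1: Platform's "Ledger" Policy**

Start with accounts $z=0\in\mathbb R^n$. For each of $N$ blocks of $T$ steps:

1. Call the block *high* if $\Phi(z)\ge2n/\varepsilon$. In that case, put $\nu_j=\sinh(z_j/s)/\sum_l|\sinh(z_l/s)|$. If also $|\nu_i|>1-\frac1{4A}$ for some (necessarily unique) $i$, call $i$ the *pivot*.

2. If there is no pivot, run a *regular* block. Replay $\sigma$ for $S$ steps. Then, for $R$ steps, show each $j$ neutral content if $z_j\ge0$ and repellent content if $z_j<0$.

3. If $i$ is the pivot, run a $T$-step reward for $i$ if $z_i>0$, and a $T$-step threat against $i$ if $z_i<0$.

4. Let $g_j$ be $j$'s expected total payoff in this block when everyone obeys, computed from the state at its start and before its lotteries. Update $z\leftarrow z+v-g+\tau$, where
$$\tau_j=\begin{cases}0 & \text{if $j$ is the pivot},\\[2pt] M\xi_j-M\operatorname{sgn}(z_j)\displaystyle\sum_{l\ne j}\frac{\nu_l\xi_l}{1-|\nu_l|}&\text{if the block is high and regular},\\[2pt] M\xi_j&\text{otherwise.}\end{cases}$$

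*Settlement.* At state $x$ with $L$ steps left, draw integers $N_j\in\{0,\dots,L\}$ with
$$\mathbb E N_j=\frac L2+\frac{z_j+B_{j,L}(x)-B_{j,L}(x_0)}{\gamma_0\theta_j}. \tag{2}$$
Show $j$ neutral content for $N_j$ steps and repellent content afterwards.

---

## 5. Analysis

We first characterize the enforceable outcomes, then compute the largest drift, and finally identify when agents are protected. Complete proofs are in the Appendix.

### 5.1 Enforceable outcomes

Let $\mathcal E$ be the set of outcomes $\mu$ that some platform policy produces with passive agents and that satisfy
$$\mu(d_i)\le\pi_i+\gamma_0\theta_i\qquad\text{for all } i. \tag{3}$$
This set is defined by control problems alone, with no reference to equilibrium.

**Theorem 1.** Let $W$ and $x_0$ be arbitrary.

(a) For every horizon and every platform policy, the outcome of every Nash equilibrium belongs to $\mathcal E$.

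(b) There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, $\varepsilon\in(0,1)$, and
$$K\ge C(\rho\varepsilon)^{-9}\log(n/\varepsilon). \tag{4}$$
Then, for every $\mu\in\mathcal E$, some platform policy induces exactly one subgame-perfect equilibrium. Its outcome $\mu'$ satisfies $\mathrm{dist}(\mu,\mu')\le\varepsilon$, and every agent's expected click rate is at least $(1-\varepsilon)\gamma_0$.

*Proof sketch.* For (a), a refusal affects opinions in the same way as a click on neutral content, and abstaining costs at most $\pi_i$ per step.

For (b), the settlement pays out each account exactly, in the form of harmless content. Within a block, obedience moves a non-pivot agent's account by more than anything else at stake. The main task is to keep all accounts small enough to be paid, whatever the agents do. When $\Phi$ is high, the incentive terms are chosen orthogonal to $\nabla\Phi$. This would require unbounded terms if a single agent dominated the gradient, so that agent is rewarded or threatened directly. Condition (3) makes the threat strong enough. Backward induction then leaves only obedience, and a drift inequality for $\Phi$ shows that threats and rewards are rarely used. ∎

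The theorem also solves the platform's design problem. If the platform maximizes its click-through rate plus $\mu(f)$ for a 1-Lipschitz $f$, its optimal value is $\gamma_0+\sup_{\mu\in\mathcal E}\mu(f)$, up to $O(\varepsilon)$. Thus persuasion costs it almost no engagement.

### 5.2 The largest drift

Suppose now that $x_0=\bar x\mathbf 1$, so that all drift is caused by the platform. By symmetry, take $\bar x\le0$, and put
$$\ell:=1+|\bar x|,\qquad p:=\eta\gamma_0,\qquad q:=b(1-p),\qquad D^{\rm pas}:=\frac{p\ell}{1-q}.$$
Here $D^{\rm pas}$ is the long-run drift of passive agents who are always shown $u=1$.

Let $h^{(i)}$ solve $h_i=1$ and $h_j=q(Wh)_j$ for $j\ne i$. Then $\phi_i:=(Wh^{(i)})_i\in[0,1]$ is a discounted probability that the random walk with transition matrix $W$ returns to $i$. Define
$$\pi_i^\infty:=\frac{b(1-\phi_i)}{1-b\phi_i}\,D^{\rm pas}.$$
Finally, let $m$ be the unique fixed point of the contraction
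$$m\mapsto\min\{\,qWm+p\ell\mathbf 1,\ \pi^\infty+\gamma_0\theta\,\}, \tag{5}$$
where the minimum is taken entrywise.

**Theorem 2.** Let $x_0=\bar x\mathbf 1$ with $\bar x\le0$, and let $W$ be arbitrary.

(a) For all $i$, we have $\pi_i^\infty-2/K\le\pi_i\le\pi_i^\infty$ and $m_i\ge\pi_i^\infty\ge bp\ell(1-w_{ii})$.

(b) Under every platform policy, every Nash equilibrium has $D_i\le m_i$ for all $i$.

(c) Under Assumption 1 and (4), with a larger absolute constant, some platform policy induces a unique subgame-perfect equilibrium in which the time-averaged expected opinion of every agent $i$ is at least $\bar x+m_i-\varepsilon$.

*Proof sketch.* The strongest threat shows $u=1$ to everyone else, which gives a linear system for $\pi_i^\infty$. The two terms in (5) express feasibility and condition (3). A maximum principle shows that fixed personalized recommendations attain $m$ with passive agents, and Theorem 1 transfers this to rational agents. ∎

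The lower bound $\pi_i^\infty$ does not involve the weights $\lambda_j$. Caring less about content lengthens the horizon in (4), but does not remove the drift. On the uniform network $W=\frac1n\mathbf 1\mathbf 1^\top$, we have $\phi_i=1/(n-(n-1)q)$, so $\pi_i^\infty\to bD^{\rm pas}$ as $n\to\infty$. If $\gamma_0\theta_i+\varepsilon<\pi_i^\infty$, agent $i$'s equilibrium utility is negative, and she would prefer that the platform did not exist.

### 5.3 When agents are protected

Throughout this subsection, $x_0=\bar x\mathbf 1$, and Assumption 1 is not needed. Without social influence ($W=I$), Theorem 2 gives $D_i\le\gamma_0\theta_i$ against every platform. Drift is similarly small if the platform does not use feedback and shows a fixed recommendation.

**Proposition 1.** Under the fixed recommendation policy, for every $W$ and $K$, every subgame-perfect equilibrium has $D_i\le4\gamma_0\theta_{\max}$ for all $i$.

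Short horizons also protect agents when influence is spread thinly.

**Proposition 2.** Let $\gamma_0<1$, and let $W$ be doubly stochastic with largest entry $w_{\max}$. Under every platform policy, every Nash equilibrium satisfies
$$\frac1n\sum_iD_i\le2\gamma_0\theta_{\max}+\sqrt{w_{\max}(1-\gamma_0)^{-K}} .$$

*Proof sketch.* Over a short horizon, many agents never click purely by accident. The centered likelihood ratios for different agents' abstentions are orthogonal, so a neighbor's opinion cannot respond strongly to many of them. ∎

On the uniform network with $K\le\log n/(2\log\frac1{1-\gamma_0})$, this bound is at most $2\gamma_0\theta_{\max}+n^{-1/4}$. For small $\theta_{\max}$ and large $n$, that is far below $bD^{\rm pas}$. Hence $\log n$ in (4) cannot be replaced by any function that is $o(\log n)$.

Finally, agents are protected if they all bind themselves to a rule.

**Proposition 3.** If all agents follow the adaptive decreasing policy, then for every $W$ and every platform policy,
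$$D_i\le\delta+\frac4K\log_\kappa\big(1+(\kappa-1)K\big)\qquad\text{for all }i.$$

Suppose $\delta+\gamma_0\theta_i+\varepsilon<\pi_i^\infty$ for all $i$, and let $K$ be large. Against the platform of Theorem 2(c), every agent then does better when all follow the rule of [1] than in the unique subgame-perfect equilibrium. The rule works as a collective commitment, but individual optimization does not sustain it.

## 6. Numerical Examples

The following values are evaluations of our formulas, not simulations. We take $\alpha=0.3$, $\beta=0.2$, $\gamma_0=0.6$, and the uniform network on $10{,}000$ agents, as in the population experiment of [1]. We give all agents the innate opinion $-1$ and a common weight $\lambda$. Then $b=0.4$, $D^{\rm pas}\approx0.833$, and $\pi_i^\infty\approx0.333$. By Lemma 1, Assumption 1 holds for $\lambda\le0.37$.

| $\lambda$ | Fixed recommendation $u=1$ | Closed loop, $W=I$ (upper bound) | Closed loop, uniform network (maximum) |
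|---|---|---|---|
| 0.3 | 0 | 0.257 | 0.590 |
| 0.1 | 0 | 0.067 | 0.400 |
| 0.01 | 0 | 0.006 | 0.339 |

*Table 2: Long-run equilibrium drift of rational agents. The zeros follow from the proof of Proposition 1.*

Rationality can even make no difference. Take $\bar x=0.5$ and $\lambda\le0.1$, so that Lemma 1 again applies. Passive agents who are always shown $u=1$ drift by about $0.208$. The threat of pushing their neighbors toward $-1$ gives $\pi_i^\infty\approx0.250$. The passive outcome therefore lies in $\mathcal E$ for large $K$, and the platform can reproduce it with rational agents to any accuracy.

## 7. Conclusion

We characterized the opinion outcomes that a committed closed-loop platform can enforce on rational, drift-averse agents. An agent's freedom to decline content secures only the payoff she would get by quitting while the rest of the network is used against her. For a common innate opinion, this permits a long-run drift that persists however little the content is worth.

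These results describe what a platform can do in the model, and make no claim about deployed systems. They rely on known parameters, a known horizon, and a long chain of backward induction. We have not optimized the dependence on $\rho\varepsilon$ in (4). Natural next questions concern privately known weights $\lambda_i$, agents with limited foresight, and rules that restrict how one user's clicks may affect another user's feed.

## Appendix

### 1. Proof of Lemma 1

By symmetry, assume $F_i(x)\ge x_{i,0}$, and put $a=1-F_i(x)$. Since $b\le\frac12$,
$$a\ge(1-b)(1-x_{i,0})\ge b(1-x_{i,0})\ge F_i(x)-x_{i,0}.$$
We have $H_i(x,1)=\chi_ia$, and the triangle inequality gives $H_i(x,-1)\ge\chi_i(2-a)-2a$.

If $a\ge\chi_i/2$, the first quantity is at least $\chi_i^2/2$. Otherwise, the second is at least $\chi_i-\chi_i^2/2\ge\chi_i^2/2$. If $x_{i,0}=-1$, then always $F_i(x)\ge x_{i,0}$ and $a\ge2(1-b)$, which gives the last claim. The case $x_{i,0}=1$ is symmetric. ∎

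### 2. Proof of Theorem 1(a)

Fix a platform policy and agent policies. We construct a second platform that runs all of these policies on a virtual history. Given the virtual $u_k$ and $\gamma_{j,k}$, it tosses independent coins $a_j\sim\mathrm{Bernoulli}(\gamma_{j,k}/\gamma_0)$. It shows $u_{j,k}$ if $a_j=1$ and neutral content otherwise, and records $a_jc_{j,k}$ as the virtual click.

With passive agents, the virtual history has the original law. By (1), the real opinions equal the virtual ones. So every outcome is attainable with passive agents.

Now let agent $i$ deviate from a Nash equilibrium by abstaining. The same construction, applied to the other agents, shows that her expected total drift is at most $\Psi_{i,K}(x_0)=K\pi_i$. Her average equilibrium payoff is therefore at least $-\pi_i$. It is also at most $\gamma_0\theta_i-D_i$. This proves (3). ∎

### 3. Proof of Theorem 1(b)

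We begin with a lemma on the components of the policy. Write $x^+$ for the successor of $x$ under (1). The functions $\Psi$ and $\Gamma$ vanish at $t=0$ and satisfy the Bellman equations
$$\Psi_{i,t}(x)=\max_u\mathbb E\big[d_i(x^+)+\Psi_{i,t-1}(x^+)\big],\qquad \Gamma_{i,t}(x)=\min_u\mathbb E\big[d_i(x^+)+\Gamma_{i,t-1}(x^+)\big].$$
Here the clicks are independent $\mathrm{Bernoulli}(\gamma_0)$ variables, except that $c_i=0$ in the first equation.

**Lemma 2.**

(i) Let $V$ be $\Psi_{i,t}$, $\Gamma_{i,t}$, or $B_{i,t}$. Then $|V(x)-V(y)|\le2$ for all states $x,y$. If they differ only in coordinate $i$, then $|V(x)-V(y)|\le\omega_i|x_i-y_i|$.

(ii) If $S^2\le K$, then $\Psi_{i,S+R}(x)\ge S\pi_i+B_{i,R}(x_0)-6$ for all $x$.

(iii) If $S^2\le K$, then from any state, the states $X_1,\dots,X_S$ of a replay with passive agents satisfy $|\mathbb E\sum_{r=1}^Sf(X_r)-S\mu(f)|\le4$ for every 1-Lipschitz $f$.

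*Proof.* (i) With the same content and clicks, (1) gives the entrywise bound
$$|x^+-y^+|\le bW|x-y|. \tag{6}$$
Induction on $t$ yields $|V(x)-V(y)|\le\sum_{r=1}^t\big((bW)^r|x-y|\big)_i$. Both claims follow, the first because $\sum_{r\ge1}b^r\le1$. This continuity also shows that the Bellman extrema are attained.

(ii) The sequence $\psi_t=\max_x\Psi_{i,t}(x)$ is nondecreasing, subadditive, and at most $2t$. Hence $K\pi_i\le(K/S+1)\psi_S$. Together with (i), this gives
$$S\pi_i\le\psi_S+2S^2/K\le\Psi_{i,S}(x)+4.$$
Follow the optimal $S$-step policy with $R$ steps of neutral content. By (i), these add at least $B_{i,R}(x_0)-2$ to the drift.

(iii) Let $\tilde x$ be the opinion trajectory along the history fed to $\sigma$. Conditional on the starting time $t$, it has the law produced by $\sigma$ with passive agents. By (6), $\|X_r-\tilde x_{t+r}\|_\infty\le2b^r$, and these errors sum to at most $2$.

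For each $r$, the law of $t+r$ is within total variation distance $S/K$ of the uniform law on $\{1,\dots,K\}$. Since $f$ has oscillation at most $2$, we get $|\mathbb Ef(\tilde x_{t+r})-\mu(f)|\le2S/K$. These errors also sum to at most $2$. ∎

We now analyze Algorithm 1 for a target $\mu\in\mathcal E$, assuming
$$\varepsilon\le1/7,\qquad K\ge\max\{T^2,\ (L_0+T)/\varepsilon\}. \tag{7}$$
In particular, $L_0\le L\le\varepsilon K$.

**Step 1: Blocks move accounts toward zero.** We claim that
$$\operatorname{sgn}(z_j)(g_j-v_j)\ge1 \tag{8}$$
for every agent in a regular block, and for the pivot in any other block.

In a regular block under obedience, opinions follow $F$ during the last $R$ steps. During those steps, agent $j$ earns $R\gamma_0\theta_j$ in expectation from clicks if $z_j\ge0$, and nothing otherwise. By Lemma 2(i) and (iii),
$$\big|g_j-v_j-\tfrac12\operatorname{sgn}(z_j)R\gamma_0\theta_j\big|\le6 .$$
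Since $R\rho\ge14$, this gives (8).

In a reward block for $i$, we have $z_i>0$ and $g_i=T\gamma_0\theta_i-\Gamma_{i,T}(x)$. A regular block from the same $(x,z)$ would also ask $i$ to click at every step. Its opinions would be those of passive agents who see a replay followed by neutral content. By minimality of $\Gamma_{i,T}$, the reward block gives $i$ at least as much, so (8) holds.

In a threat block against $i$, we have $z_i<0$ and $g_i=-\Psi_{i,T}(x)$. Condition (3) gives $v_i\ge-S\pi_i+7-B_{i,R}(x_0)$. Lemma 2(ii) then gives $v_i-g_i\ge1$.

**Step 2: Accounts are bounded on every history.** Let $\Delta=v-g+\tau$ be the change in $z$ over a block. We have $|v_j|,|g_j|\le2T$ and $|\xi_j|\le T$. Hence $|\Delta_j|\le A$, except in high regular blocks. In those, $1-|\nu_l|\ge\frac1{4A}$ and $\sum_l|\nu_l|=1$, so $|\Delta_j|\le A+4AMT\le J$.

Put $\Sigma=\sum_j|\sinh(z_j/s)|$, and consider the inequality
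$$\sum_j\sinh(z_j/s)\,\Delta_j\le-\Sigma/2. \tag{9}$$

- In a high regular block, for all click realizations,
$$\sum_j\nu_j\tau_j=M\sum_j\nu_j\xi_j-M\sum_l\frac{\nu_l\xi_l}{1-|\nu_l|}\sum_{j\ne l}|\nu_j|=0.$$
So (9) follows from (8).
- In a block with pivot $i$, for all click realizations,
$$\sum_j\nu_j\Delta_j\le-|\nu_i|+A(1-|\nu_i|)\le-\tfrac34+\tfrac14 .$$
So (9) holds again.
- In a block that is not high, scores have mean zero under obedience. By (8), inequality (9) then holds in conditional expectation.

For $|h|\le1$, we have $\cosh(a+h)\le\cosh a+h\sinh a+h^2\cosh a$. Also, $\Sigma\ge\Phi(z)-n$ and $J^2/s^2=1/(4s)$. Thus (9) implies
$$\Phi(z+\Delta)\le\Phi(z)-\frac{\Phi(z)-n}{2s}+\frac{\Phi(z)}{4s}=\Phi(z)-\frac{\Phi(z)-2n}{4s}. \tag{10}$$
This holds on every history in high blocks. In the other blocks, it holds in conditional expectation under obedience.

Consequently, $\Phi$ never increases in a high block. In any other block, it starts below $2n/\varepsilon$ and grows by a factor of at most $e^{J/s}<2$. Since $\Phi(0)=n$, every history satisfies
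$$\Phi(z)\le4n/\varepsilon,\qquad\text{and hence}\qquad \|z\|_\infty\le s\log(8n/\varepsilon).$$
By Lemma 2(i) and the choice of $L_0$, the right side of (2) lies in $[0,L]$. The policy is therefore well defined on every history.

**Step 3: Accounts are paid in full.** Suppose everyone obeys during the settlement. Opinions then follow $F$, and by (2), agent $j$'s expected payoff there is
$$\gamma_0\theta_j\,\mathbb EN_j-B_{j,L}(x)=z_j+e_j,\qquad e_j:=\tfrac12\gamma_0\theta_jL-B_{j,L}(x_0).$$
Under obedience, a block pays $g_j$ in expectation and changes $z_j$ by $v_j-g_j$ in expectation. Consider any history at a block boundary with $r$ blocks remaining. By induction on $r$, agent $j$'s expected remaining payoff under obedience is
$$z_j+rv_j+e_j . \tag{11}$$
This does not depend on the opinions or on the other accounts.

**Step 4: Obedience is the unique subgame-perfect equilibrium.** We use backward induction. Fix a history at which $u_k$ has just been published, and suppose everyone obeys from step $k+1$ onward. An agent's expected payoff is affine in her current clicking probability. It therefore suffices to compare her payoffs after $c_{j,k}=1$ and after $c_{j,k}=0$. In the first four cases below, we fix the others' current clicks arbitrarily.

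*Settlement, neutral content.* A click earns $\theta_j>0$ and changes nothing else. Obedience is strictly optimal.

*Settlement, repellent content.* Her future click rewards are fixed by $N_j$. Her drift after the current step is $B_{j,t}(x^+)$, where $t$ is the number of later steps. Her click changes only coordinate $j$ of $x^+$. By Lemma 2(i), it changes her payoff by at most $\theta_j-H_j(x,u_j)<0$. Obedience is strictly optimal.

*Any block, $j$ not the pivot.* Her payoffs in the rest of the block sum to a number in $[-2T,2T]$, so her click changes their expectation by at most $4T$. By (11), her later payoff is $\tau_j$ plus a quantity fixed at the start of the block. Now $\tau_j$ is $M\xi_j$ plus a fixed linear combination of the others' scores, and all future score terms have conditional mean zero. A click therefore changes $\mathbb E\tau_j$ by exactly $+M$ if she is asked to click, and by $-M$ otherwise. Since $M>4T$, obedience is strictly optimal.

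*Threat block, pivot $i$.* Since $\tau_i=0$, her payoff after the block is fixed by (11). Her payoff in the $t$ later steps of the block is $-\Psi_{i,t}(x^+)$. By Lemma 2(i), a click changes her total payoff by at most $\theta_i-H_i(x,u_i)<0$. Obedience is strictly optimal.

*Reward block, pivot $i$.* Her payoff after the block is again fixed, and all other agents obey at the current step by the third case. Let $G(u')$ be the expectation of $d_i(x^+)+\Gamma_{i,t}(x^+)$ when she clicks on content $u'$, with the others' content unchanged. Not clicking gives $G(F_i(x))$. The platform's choice $u_i$ minimizes $\gamma_0G(u')+(1-\gamma_0)G(F_i(x))$ over $u'$, so $G(u_i)\le G(F_i(x))$. A click therefore gains at least $\theta_i>0$.

Thus obedience is the unique equilibrium of the one-step game at every history. Since the horizon is finite, backward induction proves both existence and uniqueness.

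**Step 5: The outcome is close to the target.** Under obedience, (10) and $\Phi(0)=n$ give $\mathbb E\Phi(z)\le2n$ at the start of every block. By Markov's inequality, each block is regular with probability at least $1-\varepsilon$.

Let $f$ be 1-Lipschitz. Conditional on the past, the expected sum of $f(x_k)-\mu(f)$ over a regular block has absolute value at most $4+2R\le3\varepsilon T$, by Lemma 2(iii). The corresponding bounds are $2T$ for any other block and $2L$ for the settlement. Hence
$$|\mu'(f)-\mu(f)|\le\frac{N(3\varepsilon T+2\varepsilon T)+2L}{K}\le7\varepsilon .$$
Counting only replay steps, each agent's expected click rate is at least
$$(1-\varepsilon)NS\gamma_0/K\ge(1-\varepsilon)^3\gamma_0\ge(1-3\varepsilon)\gamma_0.$$

Finally, $\rho<2$ gives $T=O(1/(\rho\varepsilon))$ and $s=O(T^8)$. The bound on $K$ in (7) is therefore $O\big((\rho\varepsilon)^{-9}\log(n/\varepsilon)\big)$, with an absolute constant. Running the algorithm with $\varepsilon/7$ in place of $\varepsilon$ completes the proof. ∎

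### 4. Proof of Theorem 2

Let $y_k=x_k-x_0$, so that $|y_{i,k}|\le\ell$. By (1),
$$|y_{i,k+1}|\le(1-\eta c_{i,k})\,b(W|y_k|)_i+\eta c_{i,k}\ell .$$
The right side increases with $c_{i,k}$. For arbitrary policies, it follows that
$$\mathbb E|y_{k+1}|\le qW\,\mathbb E|y_k|+p\ell\mathbf 1. \tag{12}$$

(a) Suppose $i$ abstains and the others are passive. Then row $i$ of the right side of (12) can be replaced by $b(W\mathbb E|y_k|)_i$. All rows are equalities when the platform always shows $u=1$. This policy is therefore the optimal threat.

The resulting recursion is a monotone $b$-contraction of $[0,\ell]^n$, started at $0$. Substitution shows that its fixed point is
$$D^{\rm pas}\mathbf 1-(D^{\rm pas}-\pi_i^\infty)h^{(i)} .$$
The $i$th coordinate of its $k$th iterate thus lies in $[\pi_i^\infty-2b^k,\pi_i^\infty]$. Averaging over $k$ gives the bounds on $\pi_i$.

Since $h^{(i)}_j\le q$ for $j\ne i$, we have $1-\phi_i\ge(1-q)(1-w_{ii})$. This gives $\pi_i^\infty\ge bp\ell(1-w_{ii})$. Also, $\pi_i^\infty\le bD^{\rm pas}\le p\ell$, because $b\le\frac12\le1-q$. As $m\ge0$, both terms in (5) are at least $\pi^\infty$. Hence $m\ge\pi^\infty$.

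(b) Averaging (12) and using $y_0=0$ gives $D\le qWD+p\ell\mathbf 1$. Theorem 1(a) and part (a) give $D\le\pi^\infty+\gamma_0\theta$. So $D$ lies below its image under the monotone contraction (5). Iterating gives $D\le m$.

(c) We first show that $qWm\le m$. Fix $i$, and put $m'=D^{\rm pas}\mathbf 1-(D^{\rm pas}-m_i)h^{(i)}$. Then $m'_i=m_i$, and $(m-m')_j\le q\big(W(m-m')\big)_j$ for $j\ne i$. Since $q<1$, the vector $m-m'$ cannot have a positive maximum. Thus $m\le m'$, and
$$q(Wm)_i\le b(Wm')_i=(1-b\phi_i)\pi_i^\infty+b\phi_im_i\le m_i .$$

We now have $0\le m-qWm\le p\ell\mathbf 1$. The constant recommendation vector
$$u=x_0+(1-\varepsilon)(m-qWm)/p$$
therefore lies in $[\bar x,1]^n$. With passive agents, it gives $y_k\ge0$ and $\mathbb Ey_k=(1-\varepsilon)(I-(qW)^k)m$. The average drift of agent $i$ thus lies between $(1-\varepsilon)m_i-2/K$ and $(1-\varepsilon)m_i$.

If $K\ge2/(\rho\varepsilon)$, part (a) gives
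$$(1-\varepsilon)m_i\le\pi_i^\infty+\gamma_0\theta_i-\rho\varepsilon\le\pi_i+\gamma_0\theta_i .$$
So this outcome belongs to $\mathcal E$. Apply Theorem 1(b) and take $f(x)=x_i-\bar x$. The equilibrium shift of every agent is at least $(1-\varepsilon)m_i-2/K-\varepsilon\ge m_i-5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ proves the claim. ∎

### 5. Proof of Proposition 1

By symmetry, let the recommendation be $u=\bar x+a$ with $a\ge0$. On every history, $0\le y_{i,k}\le a$.

Suppose first that $\eta(1-b)a>\theta_{\max}$. A click raises the agent's next drift by $\eta(a-b(Wy_k)_i)>\theta_i$. If nobody clicks later, it cannot lower any of her later drifts. By backward induction, nobody ever clicks, and $D=0$.

Otherwise, (12) holds with $a$ in place of $\ell$, and so
$$D_i\le\frac{pa}{1-q}\le\frac{\gamma_0\theta_{\max}}{(1-b)(1-q)}\le4\gamma_0\theta_{\max}.\qquad∎$$

### 6. Proof of Proposition 2

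Fix a Nash equilibrium and take expectations under its law. When agent $i$ deviates to abstention, the law of the history has density
$$Z_i=\prod_{k=0}^{K-1}\frac{1-c_{i,k}}{1-\gamma_{i,k}} .$$
Given the history before the clicks at step $k$, each factor for that step has mean $1$ and second moment at most $(1-\gamma_0)^{-1}$. Factors of different agents are conditionally independent. Hence
$$\mathbb EZ_i=1,\qquad \mathbb EZ_i^2\le(1-\gamma_0)^{-K},\qquad \mathbb E[(Z_i-1)(Z_l-1)]=0\quad(i\ne l).$$

Let $Y_j=\frac1K\sum_{k=1}^K|y_{j,k}|\in[0,2]$. On histories where $i$ never clicks, $Y_i\le b\sum_jw_{ij}Y_j$. Since abstention is not profitable,
$$D_i-\gamma_0\theta_i\le b\sum_jw_{ij}\,\mathbb E[Z_iY_j]=b(WD)_i+b\sum_jw_{ij}\,\mathbb E[(Z_i-1)(Y_j-1)].$$
For each $j$, orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big[(Y_j-1)\sum_iw_{ij}(Z_i-1)\Big]\le\Big((1-\gamma_0)^{-K}\sum_iw_{ij}^2\Big)^{1/2}\le\sqrt{w_{\max}(1-\gamma_0)^{-K}} .$$
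Average the preceding inequality for $D_i$ over $i$. Since the columns of $W$ sum to one,
$$(1-b)\,\frac1n\sum_iD_i\le\gamma_0\theta_{\max}+b\sqrt{w_{\max}(1-\gamma_0)^{-K}} .$$
The claim follows from $b\le\frac12$. ∎

### 7. Proof of Proposition 3

Let $I_{i,k}$ indicate that $c_{i,k}=1$ and $|y_{i,k+1}|\ge\delta$, and put $Q_{i,k}=\sum_{t<k}I_{i,t}$. Each such event triggers a reduction, so $\gamma_{i,k}\le\kappa^{-Q_{i,k}}$. Therefore,
$$\mathbb E\big[\kappa^{Q_{i,k+1}}-\kappa^{Q_{i,k}}\big]\le(\kappa-1)\,\mathbb E\big[\kappa^{Q_{i,k}}\gamma_{i,k}\big]\le\kappa-1 .$$
Summing over $k$ and applying Jensen's inequality gives $\mathbb EQ_{i,K}\le\Lambda:=\log_\kappa(1+(\kappa-1)K)$.

Put $a_{i,k}=\max\{|y_{i,k}|-\delta,0\}$. Without a click, $a_{i,k+1}\le b(Wa_k)_i$. With a click, $a_{i,k+1}\le2I_{i,k}$. Since $a_0=0$, the quantity $a^*=\max_i\sum_{k=1}^K\mathbb Ea_{i,k}$ satisfies $a^*\le ba^*+2\Lambda$. Hence $a^*\le4\Lambda$, and $D_i\le\delta+4\Lambda/K$. ∎
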